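# Cumulative Regret of Data Driven Smoothing: a Cube-Root Law for Ordered Smoothers and the Exact Minimax Constant for Periodic Kernel Regression with a Monotone Window

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The regret of a data driven smoother is the expected excess of its squared error over that of the best smoother for the sample at hand. For Mallows' $C_p$ on any ordered family of linear smoothers, with known variance and more than four error moments, we bound the regret through a second difference of the optimal risk. On average over the noise level, this replaces the square root in Kneip's bound by a cube root, for every signal. For nested models with normal errors, no selector has a smaller worst-case order.

We then treat leave-one-out cross-validation in periodic, equally spaced kernel regression. The errors have all moments, and the kernel is regular and unimodal with a monotone Fourier transform. For every nonconstant regression function of finite $q$-variation, $q<2$, the regrets at sample sizes $M,\dots,N$ total at most $\kappa\sigma^2\log(h_{M'}/h_{N'})+o(1)$. Here $h_n$ is the optimal bandwidth, $M'\sim M$, $N'\sim N$, and $\kappa$ is explicit. With normal errors, no selector, bootstrap or otherwise, has a smaller worst-case constant.

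**KEYWORDS:** Kernel regression, bandwidth, cross-validation, bootstrap, oracle inequality, minimax regret.

## 1. INTRODUCTION

Consider the fixed design model
$$Y_i=\theta(x_i)+\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,\tag{1.1}$$
with iid errors of mean 0 and variance $\sigma^2$. We join the ends of $[0,1]$, allowing $\theta$ to jump there, and use the Nadaraya–Watson estimate
$$\hat\theta_n(x:h)=\frac{\sum_iK_h(x-x_i)Y_i}{\sum_iK_h(x-x_i)},\qquad K_h(x)=\sum_{l\in\mathbb Z}K\Big(\frac{x+l}h\Big).\tag{1.2}$$
Let $ASE(h)=n^{-1}\sum_i\{\hat\theta_n(x_i:h)-\theta(x_i)\}^2$. The regret of a selector $\tilde h$ with values in $H_n=[n^{-3/5},1]$ is
$$\rho_n(\tilde h)=E\Big\{ASE(\tilde h)-\min_{h\in H_n}ASE(h)\Big\}.\tag{1.3}$$

Kim (1993) proposed a bootstrap selector and compared it by simulation with cross-validation and with the best bandwidth for each sample. In all twelve comparisons of that paper's Table 1, the gap to the best bandwidth lies between $0.67\sigma^2/n$ and $1.56\sigma^2/n$, although the test functions are very different. This raises two questions. Is there a price of bandwidth selection that holds without smoothness of $\theta$? Can the bootstrap lower it?

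Cross-validation and $C_p$ are first order optimal (Rice (1984), Li (1987)). For smooth $\theta$, Härdle, Hall and Marron (1988) showed that the excess error is of order $1/n$ in probability, and Hall and Johnstone (1992) improved the constant under further smoothness. Van Es (1992) treated densities with finitely many jumps or kinks, and Maillard (2021) gave local approximations for series estimates. All these second order results use information on the shape of the risk near its minimum.

For arbitrary $\theta$, the standard bound is that of Kneip (1994) for ordered smoothers; see also Tibshirani and Rosset (2019). On the scale of sums of squares, its remainder is $C(\sigma\sqrt R+\sigma^2)$, where $R$ is the optimal risk. For $R\asymp n^{1/5}$, a remainder of this size allows $\sum_{n\le N}\rho_n$ to grow like $N^{1/10}$. Bellec and Yang (2020) remove the square root, but their estimate is a mixture of smoothers and does not select one.

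In this paper, we bound the regret of selection by the speed at which the optimal smoother changes with the amount of data. Section 2 refines Kneip's inequality and derives the cube-root law. Section 3 gives the logarithmic bound for cross-validation under A.1–A.3 below, with an explicit constant under A.4. Section 4 shows that no selector improves this constant for normal errors.

That a varying linear term stabilises a minimiser is a familiar idea; see Kalai and Vempala (2005). Our Lemma 1 is a sharp form of it, related to the threshold representation of squared error in Schervish (1989). Cube roots for a Brownian criterion with parabolic drift go back to Chernoff; see Kim and Pollard (1990). Here no shape of the drift is assumed.

## 2. A CUBE-ROOT LAW FOR ORDERED SMOOTHERS

Throughout the paper we use the inequality of Whittle (1960). If the $z_i$ are independent and centered with bounded moments of order $2p$, $p\ge2$, then
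$$\|a^Tz\|_{L^p}\le C\|a\|,\qquad \|z^TAz-Ez^TAz\|_{L^p}\le C\|A\|_F.\tag{2.1}$$

### 2.1 Oracle inequality

In this section the design is arbitrary. Let $Y=\theta+\sqrt s\,z\in\mathbb R^n$, where the $z_i$ are iid and standardized, with $E|z_1|^{2p}<\infty$ for some $p>2$. Let $\mathcal S$ be a closed, totally ordered set of commuting symmetric matrices $0\le S\le I$. Nested regressions, ridge regression and smoothing splines are examples. Put
$$B(S)=\|S\theta-\theta\|^2,\qquad V(S)=\operatorname{tr}S^2,\qquad R(s)=\min_{S}\{B(S)+sV(S)\}.$$
The optimal risk $R$ is nonnegative, nondecreasing and concave. Let $\hat S$ minimise $C_p(S)=\|Y-SY\|^2+2s\operatorname{tr}S$. With $\ell(S)=\|SY-\theta\|^2$, its regret is $\rho(s)=E\{\ell(\hat S)-\min_S\ell(S)\}$.

**Theorem 1.** For all $\theta$, $s>0$ and $0<\delta\le1$,
$$\rho(s)\le2\{2R(s)-R(s-\delta s)-R(s+\delta s)\}+Cs/\delta,\tag{2.2}$$
where $C$ depends only on $p$ and $E|z_1|^{2p}$.

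**Proof.** Along $\mathcal S$, $V$ increases and $B$ decreases. Put $\tau=V-B/s$. For $0\le\lambda\le\lambda'\le1$, the square $(\lambda'-\lambda)^2$ is at most $\lambda'^2-\lambda^2$ and at most $(1-\lambda)^2-(1-\lambda')^2$. In a common eigenbasis this gives
$$\|S-S'\|_F^2+\|(S-S')\theta\|^2/s\le|\tau(S)-\tau(S')|.$$
By (2.1), the processes $N_1=(\ell-E\ell)/s$ and $N_2=(C_p-EC_p)/s$ have increments of $L^p$ norm at most $C|\tau(S)-\tau(S')|^{1/2}$.

Let $S_0$ attain $R(s)$, and let $\Delta$ denote increments from $S_0$. We bound the noise as in Kneip (1994) and Cao and Golubev (2006). Since $p>2$, Kolmogorov's chaining bound gives $\|\sup_{|\Delta\tau|\le r}|\Delta N_i|\|_{L^p}\le C\sqrt r$. Put
$$\xi=\max_i\sup_S\{|\Delta N_i|-\delta|\Delta\tau|/6\}.$$
Split the supremum at $|\Delta\tau|=2^j\delta^{-2}$, $j\ge0$, and use $(x-b)_+\le x^pb^{1-p}$. We get $E\xi\le C\delta^{-1}\sum_j2^{j(1-p/2)}\le C/\delta$.

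Let $e=\Delta V+\Delta B/s\ge0$, and write $sg$ for the braces in (2.2). Bound $R(s-\delta s)$ using the larger of $S,S_0$, and $R(s+\delta s)$ using the smaller. This gives $\delta|\Delta V|\le e+g$. Hence $|\Delta\tau|\le2|\Delta V|+e\le(3e+2g)/\delta$, and
$$|\Delta N_i|\le e/2+g/3+\xi\quad\text{on }\mathcal S.$$
At $\hat S$ we have $e+\Delta N_2\le0$. So there $e\le2g/3+2\xi$ and $\Delta\ell/s\le4g/3+4\xi$. At every $S$ we have $\Delta\ell/s\ge-g/3-\xi$. Subtract and take expectations. ∎

The braces in (2.2) are at most $\delta R(s)$, which returns Kneip's remainder. But a second difference of a concave function is typically of order $\delta^2$.

**Corollary 1.** For all $\theta$ and $s_0>0$,
$$\frac1{s_0}\int_{s_0}^{2s_0}\rho(s)\,ds\le Cs_0\{1+R(s_0)/s_0\}^{1/3}.$$

**Proof.** Let $\delta\le1/4$ and $u=2\delta s_0$. By concavity, the braces in (2.2) are at most $u\{R'(s-u)-R'(s+u)\}$. Their integral is therefore at most $2u^2R'(s_0/2)\le16\delta^2s_0R(s_0)$. Take $\delta=\frac14\{1+R(s_0)/s_0\}^{-1/3}$. ∎

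### 2.2 Lower bound

**Theorem 2.** Let the errors be normal, and let $\mathcal S$ consist of the projections on the first $k$ coordinates, $0\le k\le n$, so that $R(1)\le n$. There is an absolute constant $c_1>0$ such that, for large $n$, every selector, even one knowing $s$, has $\int_1^2\rho(s)ds\ge c_1n^{1/3}$ at some $\theta$.

**Proof.** Let $m=\lfloor n^{2/3}\rfloor$, $J=\lfloor c_0\sqrt m\rfloor$ and $s_j=2-j/J$. Put $\theta_{jm}=\sqrt{ms_j}+\Lambda\eta_j$ for $1\le j\le J$, with independent random signs $\eta_j$, and let the other coordinates vanish. The constants $\Lambda$ and $c_0\le1$ are chosen below.

Fix $j$, $s\in[s_j,s_j+m^{-1/2}]$ and the signs other than $\eta_j$. First consider the auxiliary value $\eta_j=0$. The loss $\ell(k)$ is minimised at one of $0,m,\dots,Jm$. The increments $X_i=\ell(im)-\ell(im-m)$ have fourth central moments at most $Cm^2$, and $|EX_j|\le\sqrt m$. If $c_0$ is small in terms of $\Lambda$, then for $i\ne j$ the mean $EX_i$ has the sign of $i-j$ and modulus at least $|i-j|\sqrt m$. Both $\ell(jm)$ and $\ell(jm-m)$ exceed the minimum by at most
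$$Q=|X_j|+\sum_{i>j}X_i^-+\sum_{i<j}X_i^+.$$
The fourth moment bound gives $EQ\le C_0\sqrt m$, with $C_0$ absolute.

For fixed data, restoring $\eta_j$ adds $-2\Lambda\eta_jY_{jm}1\{k\ge jm\}$ and a constant to $\ell(k)$. Compare $k$ with $jm$ when $\eta_j=1$, and with $jm-m$ when $\eta_j=-1$. For every $k$, the two excess losses sum to at least $2\Lambda Y_{jm}-2Q$.

Take $\Lambda=8C_0+1$. Under $\eta_j=0$, the event $\{Q\le4C_0\sqrt m,\ |Y_{jm}-\sqrt{ms_j}|\le3\}$ has probability at least $1/2$. On this event the sum is at least $\sqrt m$, and the likelihood ratios of $\eta_j=\pm1$ are at least $e^{-3\Lambda-\Lambda^2/2}$. So the Bayes regret is at least $\sqrt m/C$ on each of $J$ disjoint intervals of length $m^{-1/2}$. Its integral is at least $J/C$. ∎

With $J=1$ and $m=n$, the same proof gives regret of order $\sqrt n$ at $s=1$. Thus the averaging in Corollary 1 cannot be omitted.

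## 3. CROSS-VALIDATION IN KERNEL REGRESSION

We return to (1.1). Let $\hat h$ minimise $CV(h)=n^{-1}\sum_i\{Y_i-\hat\theta_{n,-i}(x_i:h)\}^2$ over $H_n$, where $\hat\theta_{n,-i}$ omits the $i$th observation. Put
$$\varphi(\omega)=\int K(x)\cos(2\pi\omega x)dx,\qquad L(x)=(xK(x))',\qquad\kappa=2+4\frac{\int L^2}{\int K^2}.$$

**[Assumptions]**

A.1 The errors have finite moments of all orders.

A.2 $K$ is a symmetric, absolutely continuous probability density, nonincreasing on $[0,\infty)$, with $\int(1+x^4)|dK'(x)|<\infty$.

A.3 $\theta$ is not a.e. constant, and $\sup\sum_j|\theta(u_j)-\theta(u_{j-1})|^q<\infty$ for some $1\le q<2$. The supremum is over partitions of $[0,1]$.

A.4 $\varphi$ is nonincreasing on $[0,\infty)$.

We assume A.1–A.3 throughout, and A.4 only where stated. A.3 allows bounded variation, and also Hölder continuity of any order above $1/2$. The normal kernel ($\kappa=5$) and the Laplace kernel ($\kappa=4$) satisfy A.2 and A.4. The Epanechnikov kernel ($\kappa=8$) satisfies A.2 only.

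Let $\theta_k$ be the coefficients of $\theta$ in the basis $f_0=1$, $f_k=\sqrt2\cos2\pi kx$, $f_{-k}=\sqrt2\sin2\pi kx$, $k\ge1$. For real $t>0$, the optimal bandwidth $h_t$ is any minimiser over $(0,1]$ of
$$\sum_k\{1-\varphi(hk)\}^2\theta_k^2+\frac{\sigma^2}{th}\int K^2.\tag{3.1}$$

In the proofs we take $\sigma=1$ and use the variable $v=v_0/h$, where $v_0=\int K^2$. Then (3.1) becomes $B(v)+v/t$. Its minimiser $v_t$ is nondecreasing in $t$, and $H_n$ becomes $V_n=[v_0,v_0n^{3/5}]$. A dot denotes $v\,d/dv$. Constants $C$ may depend on $K$, $\theta$ and the error law.

The transform of $L$ is $\psi(\omega)=-\omega\varphi'(\omega)$. Write $\varphi_k=\varphi(hk)$ and $\psi_k=\psi(hk)=\dot\varphi_k$. By A.2,
$$1-\varphi\asymp\min(\omega^2,1),\quad|\varphi|\le C\omega^{-2},\quad|\psi|\le C\min(\omega^2,|\omega|^{-1}),\quad|\psi'|\le C\min(|\omega|,1).\tag{3.2}$$
Also $\varphi,\psi,\varphi',\psi'\in L^2$, so $\varphi\psi$ and $\psi^2$ have bounded variation. Comparing sums with integrals gives
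$$2\sum_k\varphi_k\psi_k=v+O(1),\qquad4\sum_k\psi_k^2=(\kappa-2)v+O(1).\tag{3.3}$$
By A.3, $\|\theta(\cdot+u)-\theta\|_2^2\le C|u|$. Hence
$$\sum_{|k|>x}\theta_k^2\le C/x,\qquad\sum_k\min(1,h^2k^2)\theta_k^2\le Ch.\tag{3.4}$$

### 3.1 An integrated inequality

The exact constant comes from the following lemma, in which $F$ may have any number of local minima.

**Lemma 1.** Let $F,Z\in C^1[a,b]$ and $m(s,u)=\min_v\{F(v)+uZ(v)+sv\}$. If $u=(1-\alpha)u_0+\alpha u_1$ with $0\le\alpha\le1$, then
$$\int_{-\infty}^{\infty}\{m(s,u)-(1-\alpha)m(s,u_0)-\alpha m(s,u_1)\}ds\le\frac{\alpha(1-\alpha)}2(u_1-u_0)^2\int_a^bZ'^2,$$
and the integrand is nonnegative.

**Proof.** The integrand is nonnegative because $m$ is concave in $u$.

Let $G=F+uZ$, and let $g$ be the derivative of the greatest convex minorant of $G$. It is classical that $g=\Pi G'$, where $\Pi$ is the $L^2[a,b]$ projection on the cone of nondecreasing functions (Groeneboom and Jongbloed (2010)). We have
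$$m(s,u)=G(a)+sa+\int_a^b\min(g+s,0)\,dv.$$
Let $A$ bound $|G'|$ for all three values of $u$. For $|s|>A$ the three minima occur at the same end point, so the integrand vanishes. Moreover
$$\int_{-A}^Am(s,u)ds=A\{G(a)+G(b)\}-\tfrac12A^2(b-a)-\tfrac12\|\Pi G'\|^2.$$
All terms but the last are affine in $u$. Finally $\|\Pi G'\|^2=\|G'\|^2-\|G'-\Pi G'\|^2$, and the squared distance to a convex set is convex. So the left side in the lemma is at most the corresponding convexity gap of $\frac12\|F'+uZ'\|^2$, which equals the right side. ∎

### 3.2 Behaviour of the minimisers

Define
$$\Psi(v)=\sum_k\psi_k^2\theta_k^2,\qquad D(v)=\sum_{k\ne0}\min\{(hk)^4,(hk)^{-2}\}\theta_k^2,\qquad\Gamma_t(v)=\{v+tD(v)\}^{1/2}.$$
By (3.2), $\Psi\le CD$. Let $e_t(v)=tB(v)+v-tB(v_t)-v_t$.

**Lemma 2.** For $v_0\le v'\le v$ we have $tD(v)\le C_K\{v+e_t(v')\}$, where $C_K$ depends only on $K$.

**Proof.** Put $\chi=2\varphi-\varphi^2$. We first show that $\int_0^y\chi>0$ for $0<y\le\infty$. At $y=\infty$ the integral is $K(0)-\frac12\int K^2>0$. For finite $y$, note that $K$ is a mixture of centered uniform densities and $\chi$ is concave in $\varphi$. So it suffices to take $\varphi(x)=\sin x/x$. Then $\chi>0$ on $(0,\pi)$, while for $y\ge\pi$,
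$$2\int_0^y\varphi\ge2\int_0^{2\pi}\varphi>2.8>\frac\pi2=\int_0^\infty\varphi^2.$$

Since $\chi(0)=1$ and $\chi=O(\omega^{-2})$, there are then $\beta\in(1,2)$ close to 1 and $c_2>0$ with
$$\int_0^y\chi(u)u^{\beta-1}du\ge c_2\min(y^\beta,1)\quad\text{for all }y>0.$$
Let $U$ have density $\beta u^{\beta-1}$ on $(0,1)$. Then $EU^{-1}<\infty$ and $E\chi(yU)\ge c_2\min(1,y^{-\beta})$.

For $\omega'\ge\omega>0$ and $A\ge1$, consider
$$\{1-\varphi(\omega')\}^2-E\{1-\varphi(\omega U/A)\}^2.$$
For $\omega\ge1$ this is at least $c_2\omega^{-\beta}-C\omega^{-2}$. Hence it exceeds $\omega^{-2}$ beyond some $\omega_0$ not depending on $A$. For $\omega\le\omega_0$ it is at least $\min(\omega^4,1)/C-C\omega^4/A^4$. So for a large fixed $A$ it is always at least $\min(\omega^4,\omega^{-2})/C$.

Summing against $\theta_k^2$ gives $D(v)\le C\{B(v')-EB(Av/U)\}$. Now use $t\{B(v')-B(w)\}\le e_t(v')+w$ with $w=Av/U$. ∎

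Since $\theta$ is nonconstant, $D(v)\ge v^{-4}/C$. By (3.4), $B(v)\le C/v$. With Lemma 2 we get, for large $t$,
$$t^{1/5}/C\le v_t\le tB(v_t)+v_t\le Ct^{1/2},\qquad\Gamma_t\ge t^{1/10}/C.\tag{3.5}$$

From now on put $c=(2-q)/40$ and $\nu=c/10$. Over $v\ge v_0$, let $a_t$ be the smallest minimiser of $tB+v+t^\nu\sqrt v$, and let $b_t$ be the largest minimiser of $tB+v-t^\nu\sqrt v$. Then $a_t\le v_t\le b_t\le C\sqrt t$. Put $r(t)=\sqrt{b_t}-\sqrt{a_t}$.

**Lemma 3.** Let $t$ and $T$ be large, $|n-t|\le1$ and $l=v_{t/2}$.

(i) $\Gamma_t(v)\le C\sqrt v$ for $v\ge l/2$, and $a_t\ge l/2$.

(ii) Let $G$ be absolutely continuous on $V_n$ with $|t\dot G-t\dot B-v|\le t^{\nu/2}\Gamma_t$ a.e. Then $t\{G(v)-G(l)\}\ge l/4$ for $v\le l/2$, and all minimisers of $G$ lie in $[a_t,b_t]$.

(iii) $a_t$ and $b_t$ are nondecreasing, and $\int_T^{2T}r(t)\,dt/t\le CT^\nu\log T$.

**Proof.** The bound on $\Gamma_t$ follows from Lemma 2 at time $t/2$ with $v'=l$, together with $D(v)\le16D(l)$ on $[l/2,l]$.

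Let $v\le l/2$ and $e=e_{t/2}(v)$. Then $e_t(v)-e_t(l)=2e+l-v\ge2e+l/2$. By Lemma 2, $\Gamma_t^2\le C(l+e)$ on $[v,l]$. So, even with $t^\nu$ in place of $t^{\nu/2}$ in (ii),
$$t\{G(v)-G(l)\}\ge2e+l/2-Ct^\nu(l+e)^{1/2}\log t\ge l/4$$
by (3.5). Applied to the function defining $a_t$, this gives $a_t\ge l/2$.

On $v\ge l/2$, the function $tG-(tB+v+t^\nu\sqrt v)$ is strictly decreasing, and $tG-(tB+v-t^\nu\sqrt v)$ is strictly increasing. Hence $G>G(a_t)$ on $[l/2,a_t)$, and $G>G(b_t)$ to the right of $b_t$. This proves (i) and (ii).

For $t<t'\le2t$, the functions $(1/t-1/t')v\pm(t^{\nu-1}-t'^{\nu-1})\sqrt v$ increase strictly on $v\ge t^{1/5}/C$. All the minimisers lie in that range, so they are monotone in $t$.

Lastly, apply Lemma 1 on $[v_0,T]$ with $F=B$, $Z=T^{\nu-1}\sqrt v$, $u_0=-2$, $u_1=2$ and $\alpha=1/2$. For $t\in[T,2T]$ and $s=1/t$, the points $a_t$ and $b_t$ are minimisers for certain $u\in[0,1]$ and $u\in[-1,0]$ respectively. By concavity in $u$,
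$$T^{\nu-1}r(t)\le2m(s,0)-m(s,2)-m(s,-2).$$
The integral of the right side over $s$ is at most $CT^{2\nu-2}\log T$. Since $dt/t\le2T|ds|$, this proves (iii). ∎

### 3.3 Normal approximation

We write $A\prec A'$ if, for all $\eta,p>0$, the bound $|A|\le T^\eta A'$ holds at almost every $v\in V_n$ simultaneously, with probability $1-O(T^{-p})$. For iid standard normal $z_k$, define
$$U_T(v)=2\sum_{|k|\le T^{0.9}}\psi_k\{(2\varphi_k-1)\sqrt T\theta_kz_k+\varphi_k(z_k^2-1)\},$$
$$W_T(v)=-2\sum_{|k|\le T^{0.9}}\psi_k\{\sqrt T\theta_kz_k+z_k^2-1\}.$$

**Proposition 1.** Let $T\le t\le T+2T^{1-c}$ and $n=\lfloor t\rfloor$. The errors can be coupled with the $z_k$ so that, uniformly in $t$, we have $U_T,W_T\prec\Gamma_t$ and
$$t\,\dot{ASE}-t\dot B-v-U_T\prec T^{-c}\Gamma_t,\qquad t(\dot{CV}-\dot{ASE})-W_T\prec T^{-c}\Gamma_t.$$
For normal errors we may take $z_k=n^{-1/2}\sum_i\epsilon_if_k(x_i)$.

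**Proof.** By (2.1), each linear or centered quadratic form below is $\prec$ the norm of its coefficients, up to a negligible $n^{-5}$. This is uniform in $v$. Indeed, by A.2 the coefficients have total variation $n^{O(1)}$ on $V_n$, so a union bound over a net of polynomial size suffices. In particular $U_T,W_T\prec\Gamma_t$.

Put $m=nh$ and $x=T^{0.9}$. On $V_n$, (3.5) gives
$$1+v/\sqrt x+v^2/n\le Cn^{-0.1}\Gamma_t.\tag{3.6}$$

*Step 1: discretization.* The smoothing matrix is circulant. For $-n/2<k\le n/2$ its eigenvalues are $\lambda_k=A_k/A_0$, where
$$A_k=m^{-1}\sum_{j\in\mathbb Z}K(j/m)\cos(2\pi jk/n).$$
The derivative $\dot A_k$ is the same sum with $L$ in place of $K$.

Replace $K$ or $L$ by the step function on cells centered at the points $j/m$. This changes it by $O(1/m)$ in $L^1$. The transform of the step function at $hk$ is the above sum times $\operatorname{sinc}(\pi k/n)$, where $\operatorname{sinc}u=\sin u/u$. With (3.2), this gives
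$$\lambda_k=\varphi_k+O(1/m),\qquad\dot\lambda_k=\psi_k+O(1/m).\tag{3.7}$$

Let $\mu_k$ and $\xi_k$ be the coordinates of $(\theta(x_i))$ and $(\epsilon_i)$ in the orthonormal trigonometric basis of $\mathbb R^n$. The bounds (3.4) hold for $\mu_k/\sqrt n$ too, since $\sum_i\{\theta(x_{i+j})-\theta(x_i)\}^2\le Cj$.

The step function equal to $\theta(x_i)$ on the cell centered at $x_i$ has coefficients $n^{-1/2}\mu_k\operatorname{sinc}(\pi k/n)$ for $|k|\le x$. It is within $Cn^{-1/q}$ of $\theta$ in $L^q$. The Hausdorff–Young and Hölder inequalities and (3.4) give
$$\sum_{|k|\le x}(\mu_k-\sqrt n\theta_k)^2\le C\{(x/n)^{2/q-1}+(x/n)^3\}\le Cn^{-2c}.\tag{3.8}$$

*Step 2: expansion.* Let $Q=\sum(1-\lambda_k)^2(\mu_k+\xi_k)^2$ and $w=n^{-1}\sum\lambda_k$. Then $nCV=Q/(1-w)^2$. By (3.4) and (3.7),
$$w=O(v/n),\qquad n\dot w\prec v,\qquad\dot Q\prec nh+v,\qquad Q/n-1\prec n^{-1/2}+v/n+h.$$
Hence $n\dot{CV}-(\dot Q+2n\dot w)\prec1+v/\sqrt n+v^2/n$. Direct differentiation gives
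$$n\dot{ASE}=2\sum\dot\lambda_k\{-(1-\lambda_k)\mu_k^2+\lambda_k+(2\lambda_k-1)\mu_k\xi_k+\lambda_k(\xi_k^2-1)\},$$
$$\dot Q+2n\dot w-n\dot{ASE}=-2\sum\dot\lambda_k(\mu_k\xi_k+\xi_k^2-1).$$

We make three changes in these sums.

- Replace $\lambda_k,\dot\lambda_k$ by $\varphi_k,\psi_k$. By (3.4) and (3.7), the nonrandom terms change by $O(1+v^2n^{-1}\log n)$. The coefficients of the random terms change by $O(v/\sqrt n)$ in norm.
- Drop the terms with $|k|>x$. By (3.2) and (3.4), the nonrandom terms change by $O(vn/x^2+v^3/x^2)=O(1)$, and the coefficients by $O(v/\sqrt x)$.
- Replace $\mu_k$ by $\sqrt n\theta_k$. By (3.8) and the Cauchy–Schwarz inequality, both changes are $O(n^{-c}\Gamma_t)$.

By (3.3) and the same tail bounds, the nonrandom part is now $n\dot B+v+O(1)$. Replacing $\sqrt n$ by $\sqrt T$ in the random terms and multiplying by $t/n$ costs $\prec T^{-c}\Gamma_t$. In view of (3.6), the proposition holds with $\xi_k$ in place of $z_k$.

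*Step 3: coupling.* Divide the indices into consecutive blocks with lengths between $b=\lfloor n^{0.05}\rfloor$ and $2b$. By Bobkov (2018), the quantile coupling of a standardized sum of at least $b$ iid variables with a standard normal variable has $L^p$ error $O(b^{-1/2})$, provided $p+2$ moments are finite. Apply this independently in each block. We obtain a standard normal vector $g\in\mathbb R^n$ whose standardized block sums $S'_j$ are within $O(b^{-1/2})$, in every $L^p$, of those of $\epsilon$, denoted $S_j$. Let $z_k$ be the trigonometric coordinates of $g$.

Let $P$ average over blocks. For a vector $f$ with frequencies $|k|\le x$, the discrete Poincaré inequality gives $\|f-Pf\|\le C(bx/n)\|f\|$. So replacing a coefficient vector $f$ by $Pf$, or a coefficient matrix $A$ by $PAP$, has relative error $O(n^{-0.05})$ in norm.

The resulting forms depend only on the block sums. Their differences are $a^T(S-S')$ and $(S-S')^TA(S+S')$, and both have mean zero. Apply (2.1), in the second case after polarization with the vectors $\sqrt b(S-S')\pm(S+S')$. The differences are $\prec b^{-1/2}\Gamma_t\le CT^{-c}\Gamma_t$. ∎

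### 3.4 Cumulative regret

**Theorem 3.** Assume A.1–A.3. There is $\kappa^*<\infty$, depending only on $K$, such that for all large $M$ and all $N\ge M$,
$$\sum_{n=M}^N\rho_n(\hat h)\le\kappa^*\sigma^2\log\frac{h_{M'}}{h_{N'}}+CM^{-c/4},$$
where $M'=M-3M^{1-c}$ and $N'=N+3N^{1-c}$. Under A.4 we may take $\kappa^*=\kappa$.

**Proof.** By Lemma 3(iii) we can choose successively
$$T_{j+1}\in[T_j+T_j^{1-c},\,T_j+2T_j^{1-c}]\quad\text{with}\quad r(T_{j+1})\le CT_j^{c+\nu}\log T_j.\tag{3.9}$$
Fix one block $[T,T']=[T_j,T_{j+1}]$. Put $I=[a_T,b_{T'}]$ and $\delta=T^{-c/2}$. Define $X,Z$ by $T\dot X=U_T$, $T\dot Z=W_T$ and $X(v_0)=Z(v_0)=0$. For $t$ in the block, let
$$G_u=B+X+uZ+v/t,\qquad m_u=\min_IG_u,\qquad\Delta(t)=\frac{(1+\delta)m_1-m_{1+\delta}-\delta m_0}{\delta}\ge0.$$

Let $n=\lfloor t\rfloor$. By Proposition 1 and Lemma 3, two things hold with probability $1-O(T^{-100})$.

- All minimisers over $V_n$ of $ASE$, $CV$, $G_0$, $G_1$ and $G_{1+\delta}$ lie in $[a_t,b_t]\subset I$.
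- On $[a_t,b_t]$, the oscillations of $ASE-G_0$ and $CV-G_1$ are at most $\zeta=CT^{-1-c+\nu}r(t)$.

On this event the cross-validated value $\hat v$ satisfies $G_1(\hat v)\le m_1+\zeta$. Since $\delta G_0=(1+\delta)G_1-G_{1+\delta}$, we get
$$ASE(\hat v)-\min ASE\le\Delta(t)+3\zeta/\delta.$$
Off this event we use $ASE\le C(1+\max_i\epsilon_i^2)$. Therefore
$$\rho_{\lfloor t\rfloor}\le E\Delta(t)+CT^{-1-c/2+\nu}r(t)+CT^{-10}.\tag{3.10}$$

The value $E\Delta(t)$ does not depend on the coupling, so we may compute it with one normal sequence for the whole block. Apply Lemma 1 on $I$ with $F=B+X$, $s=1/t$, $u_0=0$, $u=1$ and $u_1=1+\delta$. It gives
$$\int_T^{T'}\Delta(t)\,dt\le\tfrac12T'^2(1+\delta)\int_IZ'^2.$$
Now $EW_T^2\le4T\Psi+8\sum\psi_k^2$. By (3.3),
$$\int_T^{T'}E\Delta(t)\,dt\le(1+CT^{-c/2})\int_I\Big\{\frac{2T\Psi(v)}{v^2}+\frac{\kappa-2}v\Big\}dv.\tag{3.11}$$

By Lemma 3(i), the integrand is at most $C/v$. So by (3.5) and (3.9), the part of $I$ outside $[v_T,v_{T'}]$ contributes $O(T^{c+\nu-0.1}\log T)$. On $[v_T,v_{T'}]$, Lemma 2 with $v'=v_T$ bounds the integrand by $\kappa^*/v$, with $\kappa^*$ depending only on $K$.

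Under A.4 we can do better. In that case
$$0\le\psi\le2(1-\varphi).$$
The first inequality is A.4. The second is linear in $K$, so it suffices to check it for uniform densities. There it reads $3\sin x\le x(2+\cos x)$ for $x\ge0$. This is true because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$.

Consequently $\Psi\le2\sum(1-\varphi_k)\psi_k\theta_k^2=-vB'$. Put $H(v)=T\{B(v_T)-B(v)\}$. By the optimality of $v_T$, $H(v)\le v-v_T$. Integration by parts gives
$$\int_{v_T}^{v_{T'}}\frac{T\Psi}{v^2}dv\le\int_{v_T}^{v_{T'}}\frac{H'}vdv=\frac{H(v_{T'})}{v_{T'}}+\int_{v_T}^{v_{T'}}\frac H{v^2}dv\le\log\frac{v_{T'}}{v_T}.$$
Thus under A.4 the integral in (3.11) over $[v_T,v_{T'}]$ is at most $\kappa\log(v_{T'}/v_T)$.

Finally, integrate (3.10) over the blocks that meet $[M,N+1]$. These blocks lie in $[M',N']$, and the main terms telescope. A range $[T,2T]$ meets $O(T^c)$ blocks. By Lemma 3(iii) and (3.5), the other terms contribute over such a range
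$$O\{(T^{-c/2+2\nu}+T^{2c+\nu-0.1})\log T\}=O(T^{-c/4}).$$
Summing over dyadic ranges completes the proof. ∎

Below, sums over $n\le N$ start at a fixed large index. Theorem 3 and (3.5) give the following corollary.

**Corollary 2.** Under A.1–A.3,
$$\sum_{n\le N}\rho_n(\hat h)\le\kappa^*\sigma^2\log(1/h_{2N})+O(1)\le\tfrac12\kappa^*\sigma^2\log N+O(1).$$

## 4. COMPARISON WITH BOOTSTRAP AND OTHER METHODS

In this section the errors are normal and $K$ satisfies A.2. A selector $\tilde h$ may be randomized and may use $\sigma$. This covers every bootstrap selector, whatever its initial estimate and number of resamples. Let $\mathcal C$ be the class of nonconstant, periodic, twice continuously differentiable functions.

### 4.1 Local expansion

**Lemma 4.** Let $\theta\in\mathcal C$ and $\sigma=1$. Let $\tilde v$ correspond to $\tilde h$, and put $S=5(\tilde v-\hat v)/\sqrt{\hat v}$ and $W^0=W_n(v_n)/\sqrt{v_n}$. Then for each $A>0$,
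$$\min[A^2,\,10n\{ASE(\tilde h)-\min ASE\}]=\min\{A^2,(S-W^0)^2\}+o_P(1).$$

**Proof.** By dominated convergence, as $v\to\infty$,
$$B\sim bv^{-4},\qquad B'\sim-4bv^{-5},\qquad B''\sim20bv^{-6},\qquad\Psi\sim4bv^{-4},$$
where $b=b(\theta)$ is a positive constant multiple of $\sum k^4\theta_k^2$. So $v_n\sim(4bn)^{1/5}$, and $nB''\sim5/v_n$ on the set $\mathcal N=\{|v/v_n-1|\le n^{-1/20}\}$.

By (3.2), a relative change of $v$ by $\delta\le1/2$ changes $\varphi_k$ by $O(\delta)$. It changes $\psi_k$ by at most $C\min(\delta h^2k^2,\ \delta h|k|,\ 1/(h|k|))$. Hence, for $v\asymp n^{1/5}$,
$$\text{the coefficients of }U_n\text{ and }W_n\text{ change by }O(\delta^{1/4}\sqrt v)\text{ in norm.}\tag{4.1}$$

Put $u=(v-v_n)/\sqrt{v_n}$ and $U^0=U_n(v_n)/\sqrt{v_n}$. Both $U^0$ and $W^0$ are $O_P(1)$. By Proposition 1 and (4.1), uniformly on $\mathcal N$,
$$\frac d{du}nASE=5u\{1+o(1)\}+U^0+o_P(1).$$
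The same holds for $nCV$ with $U^0+W^0$ in place of $U^0$.

Outside $\mathcal N$, on $v\ge v_{n/2}/2$, the function $nB'+1$ has the sign of $v-v_n$ and modulus at least $n^{-1/20}$. It dominates the noise there, so with probability tending to one both criteria increase away from $\mathcal N$. Smaller $v$ are handled by Lemma 3(ii).

Thus $ASE$ is minimised at $u_0=-U^0/5+o_P(1)$, and $CV$ at $u_0-W^0/5+o_P(1)$. After truncation at a fixed level, $n(ASE-\min ASE)$ equals $\frac52(u-u_0)^2+o_P(1)$ uniformly on $V_n$. Since $\hat v/v_n\to1$ in probability, the lemma follows. ∎

### 4.2 Minimax constant

**Theorem 4.** For every sequence of selectors,
$$\sup_{\theta\in\mathcal C}\ \limsup_{N\to\infty}\frac{\sum_{n\le N}\rho_n(\tilde h)}{\log(1/h_{2N})}\ge\kappa\sigma^2.$$

**Proof.** Take $\sigma=1$. We construct a prior under which the data cannot predict $W^0$. The use of many small perturbations for such a purpose follows Bickel and Ritov (1988).

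Let $\zeta_j$ be iid with density $p(\zeta)=2\sin^2\pi\zeta$ on $[1,2]$, which has finite Fisher information. Let $g_k$ be independent standard normal variables. For $0<\eta<1$, put
$$\theta_1=1+\eta\zeta_1,\qquad\theta_k=\eta j^{-5.1}\zeta_j^{1/2}g_k\quad\text{for }j^2\le|k|<(j+1)^2,\ j\ge2,$$
and let the remaining coefficients vanish. Given the $\zeta_j$, the series for $\theta''$ is Gaussian with variances $O(|k|^{-1.1})$. So $\theta\in\mathcal C$ almost surely, by Kolmogorov's criterion. Also $b(\theta)\ge b(f_1)$, and $b(\theta)\to b(f_1)$ in every $L^p$ as $\eta\to0$.

Put $v=\{4b(f_1)n\}^{1/5}$ and $W^*=W_n(v)/\sqrt v$. Under the joint law of $\theta$ and the data, (4.1) gives
$$\lim_{\eta\to0}\limsup_nE\min(1,|W^0-W^*|)=0.\tag{4.2}$$
Given $\theta$, the variance of $W^*$ tends to $4b(\theta)/b(f_1)+2(\kappa-2)$. Hence
$$\liminf_nEW^{*2}\ge2\kappa,\qquad EW^{*4}\le C,\tag{4.3}$$
with $C$ not depending on $\eta$.

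Let $y_k=\sqrt n\theta_k+z_k$ for $|k|<n/2$. Let $\mathcal G$ be generated by these $y_k$, by all $\theta_k$ with $|k|\ge n/2$, by the error coordinate at $k=n/2$ if there is one, and by the selector's randomization. The difference $\mu_k-\sqrt n\theta_k$ involves only frequencies of modulus at least $n/2$. So the data and $S$ are $\mathcal G$-measurable. We claim that, for fixed $\eta$,
$$E\,|E(W^*\mid\mathcal G)|\to0.\tag{4.4}$$

Recall that $W_n=-2\sum\psi_k(y_kz_k-1)$. Integration by parts in $\zeta_1$ gives
$$E(z_1\mid\mathcal G)=-(\eta\sqrt n)^{-1}E\{(p'/p)(\zeta_1)\mid\mathcal G\}.$$
So the terms with $|k|\le3$ contribute $O(1)$ to $E|E(W_n\mid\mathcal G)|$.

For $k$ in the $j$th block, put $\alpha_j=n\eta^2j^{-10.2}$. Conditioning also on $\zeta_j$ replaces $y_kz_k-1$ by
$$\chi_k=y_k^2/(1+\alpha_j\zeta_j)-1.$$
These are independent centered chi-square variables. By (3.2), the blocks with $j>v^{0.505}$ contribute variance $O(v^{0.99})$ to $\sum\psi_k\chi_k$. In the other blocks, replacing $\psi_k$ by $\psi(hj^2)$ costs variance at most
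$$C\sum_k\min\{h^2|k|,(hk)^{-2}\}=O(v^{2/3}).$$

The sum of the $\chi_k$ over block $j$ is $2(\zeta_j+1/\alpha_j)$ times the score of that block for $\zeta_j$. Integrating by parts, its conditional mean given $\mathcal G$ is
$$-2E\{1+(\zeta_j+1/\alpha_j)(p'/p)(\zeta_j)\mid\mathcal G\}.$$
These conditional means are independent and centered, with variances $O(1+\alpha_j^{-2})=O(v^{0.302})$. Their total variance is $O(v^{0.807})$. Each of these three contributions is $o(v)$, which proves (4.4).

Let $\bar S$ be $S$ clipped to $[-A/2,A/2]$. If $|W^*|\le A/2$, then $\min\{A^2,(S-W^*)^2\}\ge(\bar S-W^*)^2$. Otherwise $(\bar S-W^*)^2\le4W^{*2}$. Therefore
$$E\min\{A^2,(S-W^*)^2\}\ge EW^{*2}-A\,E|E(W^*\mid\mathcal G)|-16EW^{*4}/A^2.$$

Let $d_n(\theta)$ be the expectation, given $\theta$, of the left side in Lemma 4. Then $d_n\le\min(A^2,10n\rho_n)$. Fix $\gamma>0$, and choose $A$ large and then $\eta$ small. Lemma 4 and (4.2)–(4.4) give $\liminf_nEd_n(\theta)\ge2\kappa-\gamma$.

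The $d_n$ are bounded, so the reverse Fatou lemma applies to $(\log N)^{-1}\sum_{n\le N}d_n/n$. It yields a $\theta\in\mathcal C$ with
$$\limsup_N\frac1{\log N}\sum_{n\le N}\rho_n(\tilde h)\ge\frac{2\kappa-\gamma}{10}.$$
For this $\theta$, $\log(1/h_{2N})\sim\frac15\log N$. Let $\gamma\to0$. ∎

Combining Theorem 4 with Corollary 2, we have the exact minimax value.

**Corollary 3.** For normal errors and a kernel satisfying A.2 and A.4,
$$\inf_{\tilde h}\ \sup_{\theta}\ \limsup_{N\to\infty}\frac{\sum_{n\le N}\rho_n(\tilde h)}{\log(1/h_{2N})}=\Big(2+4\frac{\int L^2}{\int K^2}\Big)\sigma^2,$$
and cross-validation attains the infimum. The supremum may be taken over $\mathcal C$ or over all $\theta$ satisfying A.3.

## 5. CONCLUSION

For ordered smoothers, the regret of $C_p$ is controlled by a second difference of the optimal risk. Averaged over the noise level it obeys a cube-root bound, and the exponent cannot be improved for nested models.

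For periodic kernel regression under A.1–A.4, each reduction of the optimal bandwidth by a factor $e$ costs cross-validation asymptotically at most $\kappa\sigma^2$ in total regret. On this scale, rough functions and risk curves with several minima cost no more than twice differentiable functions do. With normal errors, no bootstrap selector lowers the constant over the twice differentiable functions. This does not exclude gains for smoother functions, or in small samples such as those of Kim (1993).

Two constants remain undetermined. One is the best constant in Corollary 1. The other is the minimax constant for kernels that fail A.4. For the Epanechnikov kernel, we have shown only that it is finite and at least $8\sigma^2$.
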